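# Recurrence of the True Support in Straight-Through Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse models are often trained by ranking a dense vector of scores and updating the scores with a straight-through gradient. For sparse linear regression this gives the support exploration algorithm (SEA). Its known guarantee for $k$-sparse signals needs a restricted isometry constant of order at most $k^{-3/2}$ and deteriorates with the dynamic range of the signal, whereas basis pursuit needs only an absolute constant. We determine how much of this gap belongs to the algorithm. The restricted isometry threshold of SEA has exact order $k^{-1/2}$. Below it, the true support recurs for every initialization and every dynamic range. Above it, the scores can lock into a cycle that misses the support forever, even from zero initialization. For Gaussian matrices with $n\ge k^C$ columns, a guarantee over all signals and initializations sets in at order $k^2\log n$ measurements rather than $k\log n$.

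## 1 Introduction

A common way to train a sparse model is to keep a score for every weight and use only the top-scoring weights in the forward pass. The selection is piecewise constant, so the backward pass treats it as the identity. This is the straight-through estimator (STE) [1], which underlies several pruning methods [7, 12]. Sparse linear regression is a setting where it can be compared with well-understood alternatives. One observes $b=Ax^*+\xi$, where $x^*$ has $k$ nonzero entries, and considers

$$\min_x\ \tfrac12\|Ax-b\|^2\quad\text{subject to}\quad\|x\|_0\le K \tag{1}$$

for a budget $K\ge k$.

Applying the STE to (1), Mohamed, Malgouyres, Emiya and Chaux [10] obtained the iteration

$$
\begin{cases}
S^t=\text{the indices of the }K\text{ largest }|y^t_j|,\\
x^t=\arg\min\{\|Ax-b\|:\operatorname{supp}x\subseteq S^t\},\\
y^{t+1}=y^t+\eta_tA^\top(b-Ax^t).
\end{cases}\tag{SEA}
$$

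It returns the iterate with the smallest residual. Hard thresholding pursuit [4] differs only in the last line:

$$y^{t+1}=x^t+\eta_tA^\top(b-Ax^t).\tag{HTP}$$

Thus SEA accumulates all past gradients. It explores more supports than HTP and does better in the experiments of [10]. However, as its authors point out, its recovery conditions are more stringent than those of competing methods. We settle whether SEA has the uniform guarantees of compressed sensing, and find the guarantees that it does have.

### 1.1 Related works

Let $\delta_s$ be the restricted isometry constant of order $s$. Basis pursuit [2] and HTP [4] recover every $k$-sparse signal when $\delta_{3k}$ is below an absolute constant, so $O(k\log n)$ Gaussian measurements suffice. Orthogonal matching pursuit (OMP) with $k$ steps has a threshold of order $k^{-1/2}$ [3, 9]; see [13] for failures with random matrices. With $O(k)$ steps, an absolute constant suffices for OMP too [14].

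To our knowledge, the best guarantee for SEA is that of [10]. It covers every initialization. For $K=k$ and no noise it requires

$$\delta_{2k+1}\|x^*\|\lesssim k^{-1}\min_{x_i^*\ne0}|x_i^*| .$$

Even for entries of equal magnitude, this means $\delta_{2k+1}\lesssim k^{-3/2}$, or order $k^4\log(n/k)$ Gaussian measurements. No positive value of $\delta_{2k+1}$ covers all signals. We know of no earlier lower bound.

Our approach comes from the analysis of quantized networks by Long, Yin and Xin [8], which was extended to finite samples in [6]. They read each latent weight as a record of the time spent in each quantized state. A bound on the latent weight then limits how long that coordinate is wrong, and a union bound makes the optimum recurrent. Their Example 1 shows the opposite mechanism: coordinates with staggered phases can take turns being wrong. We use both ideas, along with the scalar oscillator in their Proposition 1.

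The proof in [10] also counts missed coordinates, but charges the worst-case interference at every step. Columns correlated with many true columns, which we call *decoys*, are familiar from counterexamples for OMP [9]. There, one wrong selection suffices. Here the algorithm must be wrong at every step of an infinite run.

### 1.2 Main contributions

1. We prove recurrence of the true support when $\delta_{K+k}\le1/(5\sqrt k)$, with no condition on the dynamic range. With normalized steps, noiseless recovery takes at most $3k$ iterations.
2. We construct matrices with restricted isometry constant $O(\sqrt K/k)$ on which SEA never finds the support. This order is sharp for $K=O(k)$, and also for larger budgets when the dynamic range is bounded.
3. We show that the obstruction occurs in Gaussian matrices with up to order $k^2\log n$ rows, which matches our upper bound.

**Organization.** Section 2 fixes notation and computes the update. Section 3 states the theorems, and Section 4 explains the mechanisms. The Appendix contains the complete proofs.

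## 2 Preliminaries

### 2.1 Problem Setup

Let $A\in\mathbb R^{m\times n}$ have columns $a_j$, and put $G=A^\top A$. Unmarked norms are Euclidean or spectral. Define

$$\delta_s=\max_{|J|\le s}\|G_{JJ}-I\|.$$

Let $T$ be the support of $x^*$, with $|T|=k\le K<n$. The *dynamic range* of $x^*$ is $\max_T|x_i^*|/\min_T|x_i^*|$.

Write $P_S^\perp$ for the orthogonal projection onto the complement of the range of $A_S$. The residual is $r^t=b-Ax^t=P^\perp_{S^t}b$. Time $t$ is a *hit* if $T\subseteq S^t$, and a *miss* otherwise. The missed part $u^t$ of the signal equals $x^*$ outside $S^t$ and zero on $S^t$. Ties are broken by any fixed rule.

Step sizes are *admissible* if $0<\eta_t\le\eta$ and $\Theta_t:=\sum_{s<t}\eta_s\to\infty$. The algorithm in [10] uses a constant step.

### 2.2 Characterization of Optimal Solutions

**Lemma 1.** *Let $\delta=\delta_{K+k}<1$ and $2\|\xi\|<\sqrt{1-\delta}\,\min_T|x_i^*|$. Every hit has a smaller residual than every miss. If $K=k$, a hit solves (1). If $\xi=0$, a hit gives $x^t=x^*$ and the scores stop moving.*

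Indeed, a hit has residual at most $\|\xi\|$. A support that omits $i\in T$ has residual at least $\sqrt{1-\delta}\,|x_i^*|-\|\xi\|$. The question is therefore whether a hit occurs.

### 2.3 Coarse Gradient

**Lemma 2.** *Scores in $S^t$ do not change at step $t$. Suppose that $\xi=0$, $E\supseteq S^t\cup T$ and $\delta=\delta_{|E|}<1$. With $O=E\setminus S^t$ and $\Gamma=(G_{EE})^{-1}$,*

$$A_O^\top r^t=(\Gamma_{OO})^{-1}x^*_O. \tag{2}$$

*Moreover,*

$$\|A_E^\top r^t-u_E^t\|\le\delta\|u^t\|,\qquad(1-\delta)\|u^t\|^2\le\|r^t\|^2\le(1+\delta)\|u^t\|^2. \tag{3}$$

## 3 Main Results

Put

$$\Lambda=\sum_{i\in T}\frac1{|x_i^*|},\qquad \nu=\max_{|S|=K}\|A^\top P_S^\perp\xi\|_\infty\le\sqrt{1+\delta_1}\,\|\xi\|.$$

**Theorem 1 (Recurrence).** *Suppose that $\delta_{K+k}\le1/(5\sqrt k)$.*

*(a) For every $y^0$, all admissible steps and every $t$,*

$$\sum_{s<t:\ s\text{ is a miss}}\eta_s\ \le\ \Lambda\big(4\|y^0\|_\infty+2\eta\|x^*\|_\infty\big)+4\nu\Lambda\,\Theta_t .$$

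*Hence there are infinitely many hits if $\nu\Lambda<1/4$. Every noiseless signal is recovered in finitely many steps.*

*(b) If $\xi=0$, $y^0=0$ and $\eta_t=1/\|r^t\|$ until the first hit, then $x^t=x^*$ for some $t<3k$.*

A larger budget relaxes the condition when the dynamic range is bounded.

**Theorem 2 (Larger budgets).** *Let $\xi=0$ and $K\ge2k$, and let $x^*$ have dynamic range $R$. If*

$$\delta_{3K}\le\min\Big\{\frac12,\ \frac{\sqrt K}{3kR}\Big\},$$

*then SEA has a hit for every $y^0$ and all admissible steps.*

The next result shows that these orders are sharp.

**Theorem 3 (Phase locking).** *Let $k\le K\le k^2/400$, and fix a constant step size. For each statement below, there are a square matrix $A$ with unit columns and $\|G-I\|\le10\sqrt K/k$, and a noiseless $k$-sparse signal, for which it holds.*

*(a) The dynamic range is at most $2$, and SEA has no hit for a nonempty open set of initializations.*

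*(b) SEA has no hit from $y^0=0$.*

**Remark 1.** For $K=O(k)$, the threshold for recovering all $k$-sparse signals is thus $\Theta(k^{-1/2})$. This holds whether one allows all initializations or only $y^0=0$. A guarantee under an absolute restricted isometry constant needs $K=\Omega(k^2)$, in contrast with OMP.

Call SEA *uniformly successful* for $A$ if, with $K=k$, it has a hit for every noiseless signal with at most $k$ nonzero entries, every initialization and every constant step size.

**Theorem 4 (Gaussian matrices).** *There are absolute constants $c,C>0$ with the following properties. Let $A$ have independent $\mathcal N(0,1/m)$ entries.*

*(a) If $m\ge Ck^2\log n$, then SEA is uniformly successful with probability at least $1-1/n$.*

*(b) If $k$ is even, $n\ge k^C$ and $Ck\log n\le m\le ck^2\log n$, then with probability at least $1-n^{-c}$ SEA is not uniformly successful. It fails on a signal whose nonzero entries lie in $[0.8,1.2]$.*

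Throughout the range in (b), basis pursuit and HTP recover all $k$-sparse signals with high probability.

## 4 Proof Sketch

### 4.1 Recurrence

Following [8], we record the time for which each coordinate has been wrong:

$$U_i^t=\sum_{s<t}\eta_s|u_i^s|.$$

For orthonormal columns and no noise, $y_i^t-y_i^0=\operatorname{sign}(x_i^*)U_i^t$. In general there is also interference from other coordinates. A true coordinate interferes only while it is missed, so the accumulated interference is controlled by $U^t$ itself. Meanwhile, a true coordinate can be missed only when a false one outranks it. Together these facts bound $U^t$.

**Lemma 3.** *If $\delta_{K+k}\le1/(5\sqrt k)$, then for any positive step sizes,*

$$\|U^t\|_\infty\le2\max_{s<t}\eta_s\|u^s\|_\infty+4\|y^0\|_\infty+4\nu\Theta_t .$$

Theorem 1 follows by a union bound over $T$. For Theorem 2, interference must lift at least $K/2$ false scores, which gains a factor of order $\sqrt K$.

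### 4.2 Phase Locking

The union bound is tight when the true coordinates are missed one at a time.

**Example 1.** Let $K=k\ge4$ be even and $\eta_t=1$. Take orthonormal vectors $e_0,\dots,e_{k-1},f_0,f_1$. The true columns are the $e_i$, with $x_i^*=1$. Add the two decoys

$$\frac2k\sum_{i\equiv w\ (\mathrm{mod}\ 2)}e_i+\sqrt{1-\frac2k}\,f_w,\qquad w\in\{0,1\}.$$

Then $\|G-I\|=\sqrt{2/k}$. Start true score $i$ at $1+i/k$ and decoy $w$ at $1+w/k$.

We claim that at time $t$, true index $i=t\bmod k$ and decoy $t\bmod2$ have score $1+t/k$, and all other scores are larger by at least $1/k$. If so, these two indices are left out and the residual is $e_i$. Their scores rise by $1$ and $2/k$, exactly to the levels of their next turns. The claim follows by induction, and every step is a miss.

The same orbit arises with decoys $f_0,f_1$ and noise $\xi=\frac2k(f_0+f_1)$. There $G=I$ and $\nu\Lambda=2$, so the noise condition in Theorem 1 is also sharp up to a constant.

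A larger budget needs many decoys, and duplicating the two above would make $\|G-I\|$ large. For Theorem 3 we schedule the decoys by the rows of a Hadamard matrix. One extra column then makes the first step from $y^0=0$ land on the cycle.

### 4.3 Gaussian Matrices

In Example 1, decoys and true coordinates gain exactly the same amount per period. A random matrix gives only approximate equality, and the phases would drift apart.

We therefore let each decoy fall slightly short, and give it a small boost whenever it lags. Its lead, suitably scaled, follows the oscillator

$$Z\mapsto Z+\mathbf 1_{\{Z<0\}}-\pi,\qquad 0<\pi<1,$$

which stays bounded. In [8], this recursion describes the oscillation of one binary weight. Here it holds the cycle together.

**Definition 1.** Let $k$ be even, $2N+4\le k$, and $\gamma=1/(2N)\le\varepsilon:=10^{-3}$. Let $E=T\cup\{d_0,d_1\}$ index $k+2$ independent columns. Label $2N$ elements of $T$ as *runners* $0,\dots,2N-1$, and four more as $\alpha_0,\beta_0,\alpha_1,\beta_1$.

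For $w\in\{0,1\}$, let $v_w\in\mathbb R^T$ equal $(1-\gamma/20)/N$ on the runners of parity $w$, equal $\gamma/10$ on $\alpha_w$, and vanish elsewhere. Let $\mathcal I_w$ consist of $\{\alpha_w\}$, $\{\beta_w\}$ and the sets $\{w,w+2,\dots,w+2j\}$ for $0\le j<N$.

Put $\Gamma=(G_{EE})^{-1}$ and $\theta_{wi}=-\Gamma_{d_wi}/\Gamma_{d_wd_w}$. We call $E$ a *relay* if, for both $w$ and all $J\in\mathcal I_w$,

$$\|\Gamma-I\|\le\tfrac1{10},\qquad|\Gamma_{\alpha_w\beta_w}|\le\varepsilon\gamma,\qquad\Big|\sum_{i\in J}(\theta_{wi}-v_{wi})\Big|\le\varepsilon\gamma .$$

**Lemma 4.** *Let $K=k$ and let $E$ be a relay. Then $A_E$ determines a signal on $T$ with entries in $[0.8,1.2]$, and four vectors $V$ of norm at most $\sqrt{2k}$, with the following property. If $|\langle a_l,V\rangle|\le1/2$ for all $l\notin E$ and all four $V$, then for each constant step size there is an initialization from which noiseless SEA has no hit.*

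To find a relay in a Gaussian matrix, we fix two decoys and choose the true columns by their projections onto the plane of the decoys.

## 5 Concluding Remarks

With a budget proportional to the sparsity, straight-through sparse recovery has restricted isometry threshold $\Theta(k^{-1/2})$. Its uniform Gaussian guarantee begins at order $k^2\log n$ measurements. The dependence on dynamic range in the earlier recovery condition came from the analysis, while the remaining gap to HTP belongs to the algorithm.

Our lower bounds concern constant steps. Theorem 4(b) chooses the signal and the initialization after seeing the matrix, so it is consistent with good performance on random signals. We do not determine the sample complexity for one fixed signal. For $K\gg k$ and unbounded dynamic range, we only locate the threshold between the orders $k^{-1/2}$ and $\sqrt K/k$.

## Appendix

Write $Y=\|y^0\|_\infty$. In the lower bounds we take $\eta_t=1$. Rescaling the scores gives every other constant step.

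### Proof of Lemma 2

Let $S=S^t$. The residual is orthogonal to the columns in $S$, which gives the first claim. If $\xi=0$, then $r^t=P_S^\perp A_Ox_O^*$, and block inversion gives

$$A_O^\top P_S^\perp A_O=G_{OO}-G_{OS}G_{SS}^{-1}G_{SO}=(\Gamma_{OO})^{-1}.$$

This proves (2). By eigenvalue interlacing for $\Gamma$, this matrix has spectrum in $[1-\delta,1+\delta]$, which proves (3). ∎

### Proof of Lemma 3

Let $\delta=\delta_{K+k}$ and $\Delta=G-I$. Fix $s$, and put $S=S^s$ and $M=T\setminus S$. For $j\notin S$,

$$\langle a_j,r^s\rangle=u_j^s+\Delta_{jM}x_M^*-G_{jS}G_{SS}^{-1}G_{SM}x_M^*+\langle a_j,P_S^\perp\xi\rangle .$$

The off-diagonal blocks $G_{jS}$ and $G_{SM}$ have norm at most $\delta$. For $j\in S$, both $\langle a_j,r^s\rangle$ and $u_j^s$ vanish. Hence, for every $j$,

$$|\langle a_j,r^s\rangle-u_j^s|\le\sum_{i\in T}|\Delta_{ji}||u_i^s|+\frac{\delta^2}{1-\delta}\|u^s\|_1+\nu .$$

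We have $\|\Delta_{jT}\|_1\le\delta\sqrt k\le1/5$ and $k\delta^2/(1-\delta)\le1/20$. Multiplying by $\eta_s$ and summing gives

$$\big|y_j^t-y_j^0-\operatorname{sign}(x_j^*)U_j^t\big|\le\tfrac14\|U^t\|_\infty+\nu\Theta_t\qquad\text{for all }j,t. \tag{4}$$

Assume $U^t\neq0$. Let $i$ maximize $U_i^t$, and let $s<t$ be the last time at which $i$ was missed. Since $K\ge k$, the set $S^s$ contains some $j\notin T$, and $|y_i^s|\le|y_j^s|$. Apply (4) at time $s$ to both indices, noting that $U_j^s=0$. Since $U^t$ and $\Theta_t$ are nondecreasing in $t$,

$$U_i^s\le2Y+\tfrac12\|U^t\|_\infty+2\nu\Theta_t .$$

Now use $\|U^t\|_\infty=U_i^s+\eta_s|u_i^s|$ and rearrange. ∎

### Proof of Theorem 1

(a) The misses of coordinate $i$ have total step size $U_i^t/|x_i^*|$. All misses together therefore have total step size at most $\Lambda\|U^t\|_\infty$, and Lemma 3 gives the inequality. If $4\nu\Lambda<1$, the total step size of the hits tends to infinity.

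(b) Suppose that times $0,\dots,t-1$ are misses. By (3), with $\delta=\delta_{K+k}\le1/5$,

$$(1+\delta)^{-1/2}\le\eta_s\|u^s\|\le(1-\delta)^{-1/2}.$$

Lemma 3 then gives $t(1+\delta)^{-1/2}\le\|U^t\|_1\le2k(1-\delta)^{-1/2}$. Hence $t\le2k\sqrt{3/2}<3k$. ∎

### Proof of Theorem 2

Let $\delta=\delta_{3K}$ and $x_{\min}=\min_T|x_i^*|$. Suppose there is no hit. Then

$$L_t:=\sum_{s<t}\eta_s\|u^s\|\ge x_{\min}\Theta_t\to\infty .$$

The set $J=S^t\setminus T$ has at least $K/2$ elements. Applying (3) at each $s<t$ with $E=S^s\cup T\cup J$ gives $\|y_J^t-y_J^0\|\le\delta L_t$. Consequently,

$$\min_{j\in S^t}|y_j^t|\le Y+\delta L_t\sqrt{2/K}.$$

A true score changes only when its magnitude is at most this minimum, and then by at most $2\eta\|x^*\|$. Thus $\|y_T^t\|_\infty\le\delta L_t\sqrt{2/K}+O(1)$ as $t\to\infty$.

Since $\langle b,r^s\rangle=\|r^s\|^2$, the lower bound in (3) gives

$$\tfrac12x_{\min}L_t\le\sum_{s<t}\eta_s\|r^s\|^2=\langle x^*,y^t-y^0\rangle\le kRx_{\min}\,\delta L_t\sqrt{2/K}+O(1).$$

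The right side is at most $\frac{\sqrt2}3x_{\min}L_t+O(1)$. This contradicts $L_t\to\infty$, because $\sqrt2/3<1/2$. ∎

### Proof of Theorem 3

**The schedule.** The hypothesis implies $k\ge400$. Let $p$ be the even number in $\{k-2,k-1\}$, and let $Q=K-k+1$. We use $p$ true indices called runners, $k-p\in\{1,2\}$ true indices called spectators, and $2Q$ decoys. There are $K+Q+1$ indices in total, so $Q+1$ are left out at each step.

Take a $Q\times(p/2)$ submatrix of a Hadamard matrix whose order is a power of two in $[K,2K)$. Stack it on its negative to obtain $H=(h_{j\ell})$. Every column has $Q$ entries of each sign, and $\|H\|\le2\sqrt K$. Read $\ell$ modulo $p/2$.

Number the rounds $q=0,1,2,\dots$. Runner $i\in\{0,\dots,p-1\}$ is *due* in the rounds $q\equiv i\pmod p$. For each $\ell\ge0$, decoy $j$ is due in round $2\ell$ if $h_{j\ell}=1$, and in round $2\ell+1$ otherwise. Thus one runner and $Q$ decoys are due in each round.

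Define the $2Q\times p$ matrix $B$ by

$$B_{j,2\ell}=\frac{5h_{j\ell}-h_{j,\ell+1}}{2p},\qquad B_{j,2\ell+1}=\frac{-3h_{j\ell}-h_{j,\ell+1}}{2p}.$$

If decoy $j$ is due together with runner $i\in\{2\ell,2\ell+1\}$, then

$$pB_{ji}=2+\tfrac12(h_{j\ell}-h_{j,\ell+1}). \tag{5}$$

This is exactly the number of rounds until $j$ is due again.

The even and odd columns of $pB$ form matrices of norm at most $3\|H\|$ and $2\|H\|$. Hence

$$\|B\|\le2\sqrt{13K}/p\le7.25\sqrt K/k\le0.3625 .$$

**The instance.** Take orthonormal vectors $e_i,g_s,f_j$. Runner $i$ has column $e_i$, and spectator $s\in\{1,\dots,k-p\}$ has column $g_s$. Decoy $j$ has column

$$a_j=\sum_iB_{ji}e_i+\sigma_jf_j,\qquad\sigma_j^2=1-\sum_iB_{ji}^2 .$$

All columns have unit norm. The nonzero blocks of $G-I$ are $B$, $B^\top$ and $BB^\top-\operatorname{diag}(BB^\top)$. Therefore

$$\|G-I\|\le\|B\|+\|B\|^2\le9.9\sqrt K/k .$$

Let $J_i$ be the set of decoys that are not due with runner $i$. Give every spectator the same positive integer value $X$, and give the runners the values

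$$x_i^*=p\Big(1+\sum_{j\in J_i}B_{ji}^2/\sigma_j^2\Big)\in[p,2p].$$

**The orbit.** Say that the scores are *in position for round $q$* if:

- each decoy has score $1+q'$, where $q'\ge q$ is the next round in which it is due;
- each runner has score $1+q'+3/4$, with $q'$ defined in the same way;
- spectator $s$ has score $1+q_s+s/4$ for some integer $q_s\ge q$.

In this position, the $Q$ due decoys are left out, along with one true index.

If some $q_s=q$, that true index is a spectator $s$, and the residual is $Xg_s$. Only its score changes, by $X$, so the scores remain in position for round $q$. Call such a step a *pause*. Each round has at most two pauses.

Otherwise the due runner $i$ is left out. We claim that the residual is

$$r=p\Big(e_i-\sum_{j\in J_i}\frac{B_{ji}}{\sigma_j}f_j\Big).$$

This vector is orthogonal to every selected column. Modulo the selected true columns, $b-r$ equals $\sum_{j\in J_i}(pB_{ji}/\sigma_j^2)a_j$, which proves the claim. The runner gains $p$, and each due decoy gains $pB_{ji}$. By (5), the scores are now in position for round $q+1$.

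Thus every step is a miss. Selected and unselected scores always differ by at least $1/4$. Perturbing each initial score by less than $1/8$ therefore leaves the supports unchanged. Taking $X=p$ proves (a).

**Zero initialization.** Let $E$ index the columns constructed so far. Let $\bar y$ be the position for round $0$ with $q_s=X-2$. Choose $v$ in the range of $A_E$ so that

$$A_E^\top(b-v)=\bar y .$$

The component of $v$ along $g_s$ is $1-s/4>0$, and $v$ does not depend on $X$. Hence $\langle v,b\rangle=c_0+c_1X$ with $c_1>0$.

For large $X$, take a new orthonormal direction $f_\sharp$ and put

$$z=v+\sqrt{\langle v,b\rangle-\|v\|^2}\,f_\sharp .$$

Then $\|z\|^2=\langle z,b\rangle=c_0+c_1X$. Append the column $a_\sharp=z/\|z\|$ and $K-1$ unit columns in further new orthogonal directions. As $X\to\infty$ we have $a_\sharp\to f_\sharp$, so eventually $\|G-I\|\le10\sqrt K/k$.

Order the columns so that the tie-breaking rule selects the $K$ appended ones at $y^0=0$. The projection of $b$ onto their span is $z$. Thus $y_E^1=\bar y$, and the appended scores are zero at time $1$.

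Along the orbit above, all residuals lie in the range of $A_E$. Among the appended scores only that of $a_\sharp$ moves, by $\langle v,r\rangle/\|z\|$ per step. This is $O(X^{-1/2})$ at a runner's step and $O(X^{1/2})$ at a pause, with constants independent of $X$ and time.

There are at most $2(q+2)/X$ pauses through round $q$. During that round, the score of $a_\sharp$ is therefore $O((q+1)X^{-1/2})$, while every score in $E$ is at least $1+q$. For large $X$, no appended column is ever selected again. This proves (b). ∎

### Proof of Lemma 4

First consider only the columns in $E$, so that two indices are left out at each step. Put

$$D_{wi}=\Gamma_{ii}-\theta_{wi}^2\Gamma_{d_wd_w}.$$

As a Schur complement of a principal submatrix of $\Gamma$, this lies in $[0.9,1.1]$. By (2), leaving out $\{i,d_w\}$ with $i\in T$ changes these two scores by

$$\frac{x_i^*}{D_{wi}}\,(1,\theta_{wi}). \tag{6}$$

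**The signal.** For a runner $i$ of parity $w$, set $x_i^*=D_{wi}$. Its step with $d_w$ then has increments $(1,\theta_{wi})$.

Split the unlabelled elements of $T$ into *idle pairs*. On each such pair $O$, set $x_O^*=\Gamma_{OO}\mathbf 1$. Leaving out $O$ then has increments $(1,1)$.

Now fix $w$ and drop it from the notation. The indices $\alpha,\beta$ will move in one of two ways. A *boost* leaves out $\{\alpha,d\}$ and then $\{\beta,d\}$. A *skip* leaves out $\{\alpha,\beta\}$.

Let $D=\operatorname{diag}(D_\alpha,D_\beta)$, and let $\Sigma$ be the block of $\Gamma$ on $\{\alpha,\beta\}$. If the signal on this pair is $D\zeta$, the pair gains $\zeta$ in a boost. In a skip it gains $(I+F)\zeta$, where $F=\Sigma^{-1}(D-\Sigma)$. Definition 1 gives

$$\|F\|\le\frac{\varepsilon\gamma+1.1\,(0.101\gamma)^2}{0.9}\le2\varepsilon\gamma .$$

For $\pi\in[0,1]$, define

$$\zeta=(I+(1-\pi)F)^{-1}\mathbf 1,\qquad\psi=-F\zeta,\qquad g=\theta_\alpha\zeta_\alpha+\theta_\beta\zeta_\beta .$$

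Here $g$ is the gain of the decoy in a boost. These quantities are continuous in $\pi$ and satisfy

$$\|\zeta-\mathbf 1\|\le3\varepsilon\gamma,\qquad\|\psi\|\le3\varepsilon\gamma,\qquad|g-\gamma/10|\le3\varepsilon\gamma .$$

The decoy's total gain from its $N$ runners is $1-\omega$, where $|\omega-\gamma/20|\le\varepsilon\gamma$. The function $\pi g-\omega$ is negative at $\pi=0$ and positive at $\pi=1$. Fix its smallest root $\pi$, and put the signal $D\zeta$ on $\{\alpha,\beta\}$. All entries of $x_T^*$ now lie in $[0.8,1.2]$.

A *period* will consist of these steps, in order:

1. the idle pairs;
2. a boost or skip for $w=0$, then runner $0$ with $d_0$;
3. a boost or skip for $w=1$, then runner $1$ with $d_1$;
4. runners $2,\dots,2N-1$, each with the decoy of its parity.

Let $\chi=1$ for a boost and $\chi=0$ for a skip. Over one period, runners and idle indices gain exactly $1$, while

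$$d\text{ gains }1+(\chi-\pi)g,\qquad(\alpha,\beta)\text{ gains }\mathbf 1+(\chi-\pi)\psi. \tag{7}$$

**The invariant.** We claim that at the start of period $P=0,1,\dots$, the scores equal a large constant $L$, plus $P$, plus the following offsets. Here $Z_w\in[-\pi_w,1-\pi_w]$.

| Index | Offset |
|---|---|
| idle pairs | fixed distinct levels in $(-0.4\gamma,-0.3\gamma)$, one per pair |
| $\alpha_w$ | $(w-\frac14)\gamma+Z_w\psi_{\alpha_w}$ |
| $\beta_w$ | $w\gamma+Z_w\psi_{\beta_w}$ |
| $d_w$ | $w\gamma+Z_wg_w$ |
| runner $i$ | $(i+\frac12)\gamma$ |

Initialize in this way with $Z_0=Z_1=0$, and consider one period. The idle pairs are lowest and move first. Any true index that has moved in this period has offset greater than $1-0.4\gamma$, which exceeds the initial offset of every runner.

When the turn of $w$ comes, the three lowest indices are $\alpha_w,\beta_w,d_w$, and $\alpha_w$ is the lowest. All others have offset at least $(w+\frac12)\gamma$. The score of $d_w$ minus that of $\beta_w$ is $Z_w(g_w-\psi_{\beta_w})$, which has the sign of $Z_w$.

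If $Z_w>0$, a skip occurs. If $Z_w<0$, the pair $\{\alpha_w,d_w\}$ moves. The decoy stays within $0.11\gamma$ of $w\gamma$, so $\{\beta_w,d_w\}$ moves next, completing a boost. If $Z_w=0$, either outcome is allowed. In all cases,

$$Z_w+\chi_w\in[0,1]. \tag{8}$$

After this and $j$ of its runner steps, $d_w$ has offset within $\varepsilon\gamma$ of

$$(w+2j)\gamma+(Z_w+\chi_w)g_w-\frac{j\gamma}{20N}.$$

It is therefore within $0.11\gamma$ of $(w+2j)\gamma$.

At the turn of runner $i$, that runner has offset $(i+0.5)\gamma$, and its decoy has offset at most $(i+0.11)\gamma$. The other decoy has offset at least $(i+0.89)\gamma$. Every other true index has offset greater than $(i+0.6)\gamma$. So the prescribed pair is left out.

By (7), the period replaces $Z_w$ with $Z_w+\chi_w-\pi_w$. By (8), this again lies in $[-\pi_w,1-\pi_w]$. The invariant persists, and every step leaves out a true index.

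**The other columns.** The sum of the residuals over a period depends only on $(\chi_0,\chi_1)$. Call its four possible values $V$. Each lies in the range of $A_E$, and (7) gives $\|A_E^\top V\|_\infty\le1.1$. Therefore

$$\|V\|^2=(A_E^\top V)^\top\Gamma(A_E^\top V)\le1.1^3(k+2)\le2k .$$

Start all scores outside $E$ at zero. By hypothesis, their magnitudes during period $P$ are at most $P/2+C_0$, where $C_0$ is independent of $P$ and $L$. Scores in $E$ exceed $L+P-1$. If $L>C_0+1$, no outside column is ever selected. ∎

### Proof of Theorem 4

We use two standard facts.

**(F1)** [5, Chapter 9]. For $\delta,\tau\in(0,1)$, a Gaussian matrix as in the theorem has $\delta_s\le\delta$ with probability at least $1-\tau$ if $m\ge C_1\delta^{-2}\big(s\log(en/s)+\log(2/\tau)\big)$, where $C_1$ is absolute.

**(F2)** [11, Section 3.2]. If $W$ is a $d\times k$ matrix with independent $\mathcal N(0,1/m)$ entries, $d\ge k$, and $v\ne0$ is fixed, then $m\|v\|^2/\big(v^\top(W^\top W)^{-1}v\big)$ has the $\chi^2_{d-k+1}$ distribution.

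Part (a) follows from (F1) and Theorem 1, whose hypothesis only weakens when the sparsity decreases.

For (b), we choose a small absolute constant $\rho$, then take $C$ large and $c$ small. Constants in $O(\cdot)$ are absolute and independent of $\rho$. The range of $m$ forces $k\ge C/c$, so we may assume $k\ge1/\rho$. Put

$$\lambda=\sqrt{\frac{\log n}m},\qquad N=\lceil4/\lambda\rceil,\qquad\gamma=\frac1{2N}\in\Big[\frac\lambda{10},\frac\lambda8\Big].$$

The bounds on $m$ give $\gamma\le\varepsilon$ and $2N+4\le k$. Also $m\gamma^2\ge(\log n)/100$. By the usual chi-squared tail bound, a chi-squared variable with at least $m/2$ degrees of freedom has relative deviation at most $\rho\gamma$, except with probability $2n^{-c_2\rho^2}$ for an absolute $c_2>0$.

**Choosing the columns.** Take the first two columns as decoys, and call their matrix $A_D$. Applying the tail bound in three fixed directions gives $\|A_D^\top A_D-I\|=O(\rho\gamma)$. Condition on such an $A_D$, and write every other column as

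$$a_l=A_D\mu_l+z_l,\qquad z_l\perp\operatorname{range}(A_D).$$

The vectors $\mu_l\sim\mathcal N\big(0,(A_D^\top A_D)^{-1}/m\big)$ and $z_l$ are all independent.

The vectors $v_0,v_1$ of Definition 1 have a common norm, with $\|v_w\|^2\le3\gamma$. Let $\kappa=m/(m-k-1)\in[1,1.1]$. By the intermediate value theorem there is $\phi\in[1/2,2]$ such that

$$\kappa\phi=1+\kappa\phi^2\|v_w\|^2. \tag{9}$$

Divide the remaining columns into $k$ groups of size at least $n/(2k)$, one for each label $i$. From group $i$, choose the first column whose $\mu_l$ is within $\lambda/k^2$ of $\phi\,(v_{0i},v_{1i})$.

This target has norm at most $\lambda/2$. The density of $\mu_l$ on the disc around it is at least $(m/7)n^{-1/5}$. Each candidate therefore succeeds with probability at least $k^{-4}n^{-1/5}$. All $k$ choices exist except with probability $k\exp(-n^{4/5}/(2k^5))$.

Let $T$ be the chosen set, and let $E$ consist of $T$ and the decoys. Collect the chosen $\mu_l$ in a $2\times k$ matrix $M$ and the chosen $z_l$ in a matrix $W$. The rows of $M$ satisfy

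$$\|M_w-\phi v_w\|\le\lambda k^{-3/2}. \tag{10}$$

The selection used only the $\mu_l$. Conditionally on them, $W$ is still an $(m-2)\times k$ Gaussian matrix in the complement of the range of $A_D$.

**Checking the relay.** Put $\Omega=(W^\top W)^{-1}$. Block inversion gives

$$\Gamma_{TT}=\Omega,\qquad\Gamma_{DT}=-M\Omega,\qquad\Gamma_{DD}=(A_D^\top A_D)^{-1}+M\Omega M^\top .$$

By (F2) and polarization, each fixed pair $u,v$ satisfies

$$u^\top\Omega v=\kappa\langle u,v\rangle+O(\rho\gamma)\|u\|\|v\| \tag{11}$$

except with probability $4n^{-c_2\rho^2}$. Apply this to the $O(k)$ pairs $(M_w,M_w)$, $(\mathbf 1_{\{\alpha_w\}},\mathbf 1_{\{\beta_w\}})$ and $(M_w,\mathbf 1_J)$ with $J\in\mathcal I_w$.

We obtain $\Gamma_{\alpha_w\beta_w}=O(\rho\gamma)$. Also $\|\mathbf 1_J\|\|v_w\|\le\sqrt{3N\gamma}<2$ and $\|\mathbf 1_J\|\lambda k^{-3/2}=O(\rho\gamma)$. Equations (9)–(11) therefore give

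$$\Gamma_{d_wd_w}=\kappa\phi+O(\rho\gamma),\qquad-\sum_{i\in J}\Gamma_{d_wi}=\kappa\phi\sum_{i\in J}v_{wi}+O(\rho\gamma).$$

Since $0\le\sum_{i\in J}v_{wi}\le1$, division yields $\sum_{i\in J}(\theta_{wi}-v_{wi})=O(\rho\gamma)$. Fix $\rho$ so that these errors are at most $\varepsilon\gamma$.

By (F1), $\delta_{k+2}\le1/11$ except with probability $1/n$. This gives $\|\Gamma-I\|\le1/10$, so $E$ is a relay.

**The remaining columns.** Condition on $A_D$, all the $\mu_l$ and $W$. This fixes the four vectors $V$ of Lemma 4. For $l\notin E$, the variable $\langle z_l,V\rangle$ is centered Gaussian with variance at most $2k/m$. Unconditionally, each $m\|A_D\mu_l\|^2$ has the $\chi^2_2$ distribution.

Except with probability $O(n^{-7})$, all $l\notin E$ and all four $V$ therefore satisfy $\|A_D\mu_l\|\le4\lambda$ and $|\langle z_l,V\rangle|\le4\lambda\sqrt{2k}$. Hence

$$|\langle a_l,V\rangle|\le8\lambda\sqrt{2k}\le8\sqrt{2/C}\le\tfrac12,$$

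and Lemma 4 applies. Since $k\le n^{1/C}$, the exceptional probabilities sum to at most $n^{-c}$ for suitable $C$ and $c$. ∎
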